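\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Ub}{\overline{\mathbf U}}
\newcommand{\Ut}{\widetilde{\mathbf U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cEt}{\widetilde{\mathcal{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
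\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sn}[1]{\|#1\|_{\mathrm S}}

\begin{document}

\title{Nonanticipative Rate Distortion Function for a Tuple of Gaussian Processes without Encoder Cooperation: Exact Solution at Small Individual Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint nonanticipative rate distortion function (NRDF) of a tuple of processes presumes that the encoders cooperate. Here each process has its own causal encoder, which acts on a block of independent copies. For any number of jointly Gaussian multivariate processes, with nonsingular covariance and individual square-error criteria, the least weighted sum of the rates is determined when the distortions are below an explicit threshold. The threshold is proportional to the ratio of the smallest weight to the largest. Below it, test channels with colored Gaussian noise are optimal and feedback does not help. For Markov processes the threshold is uniform in the horizon, the dimensions and the number of encoders, and the excess of the sum rate over the joint NRDF is computed to second order. For exchangeable stationary scalar Gaussian Markov processes with nonnegative cross-spectra and equal distortions, the least sum rate per unit time is found at every distortion level.
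\end{abstract}

\section{Introduction}
A basic quantity in real-time compression, and in control over rate-limited links, is the nonanticipatory epsilon entropy of Gorbunov and Pinsker \cite{gp}, usually called the nonanticipative rate distortion function (NRDF). Charalambous and Stylianou \cite{cs} extended it to a pair of processes, each with its own fidelity criterion. For $K\ge2$ processes $X_i^n=\{X_{i,1},\ldots,X_{i,n}\}$ with values in $\mathbb R^{p_i}$, reproductions $Y_i^n$, and positive levels $\Delta=(\Delta_1,\ldots,\Delta_K)$, this joint NRDF is
\begin{align}
&R_{X^n}(\Delta)\triangleq\inf I(X^n;Y^n)\quad\text{subject to}\\
&\frac1n\sum_{t=1}^n\E\|X_{i,t}-Y_{i,t}\|^2\le\Delta_i\ \ \text{for all }i,\qquad
\mathbf P_{Y^t|X^n}=\mathbf P_{Y^t|X^t}\ \ \text{for all }t,
\end{align}
where $X^n$ and $Y^n$ denote the whole tuples. Three facts account for the interest in such functions.
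\begin{itemize}
\item[1)] They give the least total rate of sequential codes that act on long blocks of independent copies of the source \cite{mi}.
\item[2)] They bound the rates of zero-delay codes \cite{do} and of feedback loops \cite{tsm}.
\item[3)] For Gaussian Markov processes they reduce to log-determinant programs, and a memoryless Gaussian observation followed by a Kalman filter is an optimal test channel \cite{tanaka,cs}.
\end{itemize}
However, as \cite{cs} stresses, the optimal test channel requires the encoders to cooperate. When the processes are measured by different sensors, the joint NRDF is only a lower bound. In this paper we ask what replaces it.

For sources without memory this is the Gaussian multiterminal problem. Oohama \cite{oohama} and Wagner, Tavildar and Viswanath \cite{wtv} solved it for two scalar sources. The latter paper also gives the sum rate for exchangeable, positively correlated sources with equal distortions. Wang, Chen and Wu \cite{wcw} gave further conditions under which the Berger--Tung sum rate is optimal. Wang and Chen \cite{wc} determined each supporting hyperplane of the rate region at high resolution, for any number of vector sources.

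For sources with memory, Kostina and Hassibi \cite{kh} extended the Berger--Tung bounds to causal codes, and studied the estimation of one remote source (the CEO problem). We use their inner bound. Jung et al.\ \cite{jung} designed rate allocations for sensor fusion under a weighted rate criterion. We know of no earlier converse that meets the inner bound for general Gaussian processes with memory and individual criteria.

Such a converse does not follow by treating $X^n$ as one vector. The memoryless converses involve the errors that remain after all messages have arrived, and they let each encoder profit from future messages of the others. Neither is appropriate for a causal decoder.

\subsection{Problem Statement and Main Results}
Let $p=\sum_ip_i$. Stack $X^n$ into a vector $X\in\mathbb R^{np}$, ordered by time and, within each time, by encoder. Throughout, $X\in G(0,Q)$ with $Q\succ0$, that is, $X$ is Gaussian with zero mean and covariance $Q$. Boldface denotes a block of $m$ vectors, and $\bX$ consists of $m$ independent copies of $X$.

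A \emph{code with feedback} produces, at time $t$,
\begin{equation}
M_{i,t}=f_{i,t}(\bX_i^t,M^{t-1},\vartheta_i)\in\mathbb M_{i,t},\qquad \bY_t=g_t(M^t).
\end{equation}
The sets $\mathbb M_{i,t}$ are finite, $M^t$ denotes all messages up to time $t$, and $M=M^n$. The private seeds $\vartheta_i$ are independent of each other and of $\bX$. In a code \emph{without feedback}, $f_{i,t}$ does not depend on $M^{t-1}$. The rates, in nats, and the distortions are
\begin{equation}
R_i=\frac1m\sum_{t=1}^n\log|\mathbb M_{i,t}|,\qquad
D_i=\frac1{nm}\sum_{t=1}^n\E\|\bX_{i,t}-\bY_{i,t}\|^2 .
\end{equation}
Fix positive weights, and label the encoders so that $0<\mu_1\le\cdots\le\mu_K$. The \emph{NRDF without cooperation} is
\begin{equation}
R_\mu(\Delta)\triangleq\lim_{\gamma\downarrow0}\ \inf\Big\{\sum_i\mu_iR_i:\ D_i\le\Delta_i+\gamma\ \text{for all }i\Big\},
\end{equation}
where the infimum is over all $m$ and all codes without feedback. With feedback it is denoted by $R^{\rm fb}_\mu(\Delta)$. These numbers are the supporting hyperplanes of the rate regions. For unit weights, $R_{X^n}(\Delta)\le R^{\rm fb}_{\mathbf 1}(\Delta)\le R_{\mathbf 1}(\Delta)$.

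The first part of the paper gives

(R1) a sufficient condition, consisting of one matrix equation and one matrix inequality, for a Gaussian test channel to be optimal among all codes with feedback (Theorem~\ref{thm:crit}).

The second part verifies this condition. Our main result is

(R2) the value of $R_\mu(\Delta)=R^{\rm fb}_\mu(\Delta)$ for every $Q\succ0$ and all positive weights, at distortions below an explicit threshold (Theorem~\ref{thm:main}). For a Markov tuple $X_{t+1}=A_tX_t+W_{t+1}$, $X_1=W_1$, stable or not, with $\|A_t\|\le\kappa$ and $\cov(W_t)\succeq qI$, it suffices that
\begin{equation}\label{eq:thr}
\max_i\frac{\Delta_i}{p_i}\le\frac{\mu_1}{\mu_K}\,\frac{q}{50(1+\kappa)^2}.
\end{equation}

We also obtain

(R3) the rate saved by cooperation, to second order in $\Delta$, for Markov tuples at small distortions (Theorem~\ref{thm:price}), and

(R4) the sum rate per unit time, at all equal distortions, for exchangeable stationary scalar Markov processes with nonnegative cross-spectra (Theorem~\ref{thm:sym}).

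Several ingredients of the converse are known. The hidden variable that makes the sources conditionally independent is from \cite{wtv}. That such a variable also handles interaction appears in \cite{prt}. The comparison with a linear estimator is from \cite{wcw}, and the use of Fisher information for unequal weights is from \cite{wc,eu}. Two further steps deal with causality. Lemma~\ref{lem:struct}(b) expresses the errors at all times through one matrix, which depends only on the complete message record; it is in the spirit of the multipliers for nonanticipativity of \cite{rw}. Step~5 of the proof of Theorem~\ref{thm:crit} bounds each causally conditioned information by using a linear filter of the decoder's own past outputs.

\section{NRDF without Cooperation with Individual Fidelity Criteria}

\subsection{Notation}
The determinant, spectral norm and Frobenius norm of a matrix are $|F|$, $\|F\|$ and $\|F\|_{\rm F}$. For an $np\times np$ matrix $F$, the $p\times p$ block of times $t,s$ is $F_{ts}$, and the $np_i\times np_i$ block of encoder $i$ is $F_i$. We call $F$ \emph{causal} if $F_{ts}=0$ for $s>t$, and $\cT(F)$ is obtained by setting these blocks to zero.

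The set $\cD$ consists of the matrices with no nonzero entry linking two different encoders, and $\cP(F)\in\cD$ is obtained by setting such entries to zero. The diagonal matrices $\Omega$, $\Lambda$, $\Theta$ carry the scalars $\mu_i$, $\lambda_i$, $\theta_i$ on the coordinates of encoder $i$. They commute with $\cD$.

Matrices act on each of the $m$ vectors of a block. For blocks $\bxi,\bw$ put
\[
[\bxi,\bw]\triangleq\frac1m\sum_{k=1}^m\E\{\xi(k)w(k)\T\},\qquad[\bxi]\triangleq[\bxi,\bxi].
\]
The messages that precede $M_{j,t}$ are $M^-_{j,t}\triangleq(M^{t-1},M_{1,t},\ldots,M_{j-1,t})$, and likewise for other processes.

\subsection{Sequential Formula for Gaussian Test Channels}
For $N\succ0$ consider the test channel
\begin{equation}\label{eq:tc}
U=X+V,\qquad V\in G(0,N)\ \text{independent of }X.
\end{equation}
It requires no cooperation when $N\in\cD$. The noise of each encoder may be correlated over time. Let $B$ be the causal matrix with $(BU)_t=\E\{X_t|U^t\}$. Let $C$ be the lower triangular matrix with positive diagonal such that $C(Q+N)C\T=I$. Define
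\begin{align}
d_i(N)&\triangleq\frac1n\sum_t\E\|X_{i,t}-(BU)_{i,t}\|^2,\qquad r(N)\triangleq\frac12\log\frac{|Q+N|}{|N|},\\
r_i(N)&\triangleq\sum_tI(X_i^t;U_{i,t}|U^-_{i,t})
=\frac12\sum_t\log|\cov(U_{i,t}|U^-_{i,t})|-\frac12\log|N_i|\qquad(N\in\cD).
\end{align}
Note that $\sum_ir_i(N)=r(N)$. The causal Berger--Tung bound, applied to (\ref{eq:tc}), reads as follows.

\begin{lemma}[{\cite[Theorem 3 and Section II-F, Remark 1]{kh}}]\label{lem:ach}
For $N\in\cD$, $N\succ0$, and $\gamma>0$, there is a code without feedback with $R_i\le r_i(N)+\gamma$ and $D_i\le d_i(N)+\gamma$ for all $i$.
\end{lemma}

\subsection{Information Structures of Encoders that Do Not Cooperate}
The goal of this section is Theorem~\ref{thm:crit}. Fix $N,\Psi\in\cD$ with $N\succ0$ and $0\prec\Psi\preceq Q$. Enlarging the probability space, write
\[
X=Z+\Xi,\qquad Z\in G(0,Q-\Psi),\quad\Xi\in G(0,\Psi),
\]
with $Z,\Xi,V$ independent. Write $\bX=\bZ+\bXi$ in the same way, independently across copies and of the seeds. Put
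\[
H=\Psi(\Psi+N)^{-1},\qquad\Gamma^*=\cov(\Xi|Z,U)=(\Psi^{-1}+N^{-1})^{-1}.
\]

Now fix any code with feedback. We define substitutes for $U$ and $U-Z$, and the deviations of their second moments from those of the test channel:
\begin{align}
\Ub&\triangleq(Q+N)Q^{-1}\E\{\bX|M\},&\cE&\triangleq[\Ub]-(Q+N),\\
\Ut&\triangleq H^{-1}\E\{\bXi|M,\bZ\},&\cEt&\triangleq[\Ut]-(\Psi+N).
\end{align}
By orthogonality,
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\big[\bXi-\E\{\bXi|M,\bZ\}\big]=\Gamma^*-H\cEt H\T .
\end{equation}

\begin{lemma}[Structural properties of codes]\label{lem:struct}\
\begin{itemize}
\item[(a)] The pairs $(\bX_i^n,\vartheta_i)$, $i=1,\ldots,K$, are conditionally independent given $(\bZ,M^-_{j,t})$, and also given $(\bZ,M)$.
\item[(b)] Let $\xi$ be a linear function of $(Z,\Xi)$, and define the matrix $a$ by $\E\{\xi|U^t\}=aU$. For every function $\bw$ of $M^t$,
\begin{equation}\label{eq:key}
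[\bxi-\bw]=\cov(\xi|U^t)-a\cE a\T+[\bw-a\Ub].
\end{equation}
\item[(c)] $\cEt\in\cD$ and $\cEt\succeq\cE$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The pairs are independent given $\bZ$, since $\Psi\in\cD$. The event that an initial segment of the messages takes a given value is an intersection of events, each involving a single pair. Conditioning on it preserves independence.

(b) Since $M$ is a function of $\bX$ and the seeds, and $\cov(\xi,X)=\cov(\xi,U)$,
\[
[\bxi,\bw]-[a\Ub,\bw]=\big(\cov(\xi,U)-a(Q+N)\big)\,[Q^{-1}\bX,\bw].
\]
The first factor is $\cov(\xi-aU,U)$, so its columns of times $s\le t$ vanish. Since $\cov(Q^{-1}X,X)=I$, the block $(Q^{-1}\bX)_s$ is independent of $(\bX^t,M^t)$ for $s>t$. So the rows of times $s>t$ of the second factor vanish, and the product is zero. Therefore $[\bxi-\bw]=\cov(\xi)-a[\Ub]a\T+[\bw-a\Ub]$, which is (\ref{eq:key}).

(c) By (a), $\Gamma\in\cD$, and hence $\cEt\in\cD$. Take $\xi=\Xi+HZ$. Then $\xi-HU=\Xi-H(\Xi+V)$ is independent of $U$ and has covariance $\Gamma^*$. So (b), with $t=n$, $a=H$ and $\bw=H\Ub$, gives
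\[
[\bXi-H(\Ub-\bZ)]=\Gamma^*-H\cE H\T .
\]
The left side dominates $\Gamma$, because $H(\Ub-\bZ)$ is a function of $(M,\bZ)$. Compare with (\ref{eq:Gamma}).
\end{proof}

Next, we introduce the matrix that appears in the optimality condition. It depends on $(Q,N,\Psi,\mu)$ and not on the code.

\begin{definition}\label{def:A}
If the weights are not all equal, assume $\Psi\prec Q$. Let $\widetilde C\in\cD$ be lower triangular with positive diagonal and $\widetilde C(\Psi+N)\widetilde C\T=I$. For each $t$, and each $j\ge2$ with $\mu_j>\mu_{j-1}$, let $c$ and $\hat c$ be the rows of $\widetilde C$ and of $C$ that belong to time $t$ and encoders $j,\ldots,K$. Suppressing the indices $(j,t)$, put
\[
\zeta=cZ,\qquad\E\{\zeta|U^-_{j,t}\}=bU,\qquad\Sigma=\cov(\zeta|U^-_{j,t})\succ0,\qquad\E\{\zeta|U^t\}=aU .
\]
Define $\cA\triangleq\mu_1\cA_0+\cA_1$, where
\[
\cA_0\triangleq(\Psi+N)^{-1}-(Q+N)^{-1},\qquad
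\cA_1\triangleq\sum_{j,t}(\mu_j-\mu_{j-1})\,a\T(I+\Sigma^{-1})a,
\]
and define $\cB\triangleq\sum_{j,t}(\mu_j-\mu_{j-1})\,b\T\Sigma^{-1}b$. For equal weights, $\cA_1=\cB=0$.
\end{definition}

We have $cU=\zeta+c(\Xi+V)$, where $c(\Xi+V)\in G(0,I)$ is independent of $(Z,U^-_{j,t})$. Also, $(U^-_{j,t},cU)$ and $U^t$ determine each other. The Kalman update therefore gives
\begin{equation}\label{eq:kal}
\cov(\zeta|U^t)=(I+\Sigma^{-1})^{-1},\quad a=c-(I+\Sigma)^{-1}(c-b),\quad I(Z;U^t|U^-_{j,t})=\tfrac12\log|I+\Sigma|.
\end{equation}
Both $\hat cU$ and $(I+\Sigma)^{-1/2}(c-b)U$ are orthonormal bases of the innovation of $U^t$ given $U^-_{j,t}$. Hence
\begin{equation}\label{eq:inn}
\hat c\T\hat c=(c-b)\T(I+\Sigma)^{-1}(c-b).
\end{equation}
Expanding gives $a\T(I+\Sigma^{-1})a+\hat c\T\hat c=b\T\Sigma^{-1}b+c\T c$. Multiply by $\mu_j-\mu_{j-1}$ and sum over $(j,t)$. The terms $\hat c\T\hat c$ add up to $C\T(\Omega-\mu_1I)C$, and the terms $c\T c$ add up to $(\Omega-\mu_1I)(\Psi+N)^{-1}$. Thus
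\begin{equation}\label{eq:AB}
\cA+C\T\Omega C=\cB+\Omega(\Psi+N)^{-1}.
\end{equation}

\begin{theorem}[Optimality of a Gaussian test channel]\label{thm:crit}
Let $N,\Psi\in\cD$ with $N\succ0$ and $0\prec\Psi\preceq Q$, and let $\lambda_i\ge0$. If the weights are not all equal, assume that $\Psi\prec Q$ and that $B$ is invertible. Suppose
\begin{align}
\Omega N^{-1}&=\cP\big(B\T\Lambda B+C\T\Omega C\big),\label{eq:stat}\\
B\T\Lambda B&\succeq\cA.\label{eq:dom}
\end{align}
Then every code with feedback, of any block length, satisfies
\begin{equation}
\mathcal G\triangleq2\sum_i\mu_i\big(R_i-r_i(N)\big)+n\sum_i\lambda_i\big(D_i-d_i(N)\big)\ge0 .
\end{equation}
Consequently, $R_\mu(\Delta)=R^{\rm fb}_\mu(\Delta)=\sum_i\mu_ir_i(N)$ at $\Delta_i=d_i(N)$.
\end{theorem}

\begin{proof}
We use the maximum entropy bound and the concavity of $\log|\cdot|$ in the following form. If $\bw$ is a function of the conditioning variables and $S\succ0$, then
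\begin{equation}\label{eq:maxent}
\tfrac2m\,h(\bxi|\,\cdot\,)\le\log\big|2\pi e[\bxi-\bw]\big|\le\log|2\pi eS|+\tr\big(S^{-1}[\bxi-\bw]-I\big).
\end{equation}

\emph{Step 1: the distortions.} Apply (\ref{eq:key}) with $\xi=X_t$ and $\bw=\bY_t$, and sum over $t$:
\begin{equation}\label{eq:s1}
n\sum_i\lambda_i\big(D_i-d_i(N)\big)=-\tr(B\T\Lambda B\,\cE)+\tr\big(\Lambda[\bY-B\Ub]\big).
\end{equation}

\emph{Step 2: splitting the rates.} We have
\[
\log|\mathbb M_{i,t}|\ge I(\bZ;M_{i,t}|M^-_{i,t})+I(\bX_i^n;M_{i,t}|M^-_{i,t},\bZ).
\]
By Lemma~\ref{lem:struct}(a), $I(\bX_i^n;M_{j,t}|M^-_{j,t},\bZ)=0$ for $j\ne i$. So the last terms sum over $t$ to $I(\bX_i^n;M|\bZ)$. The chain rule now gives
\begin{equation}\label{eq:s2}
m\sum_i\mu_iR_i\ge\sum_i\mu_iI(\bX_i^n;M|\bZ)+\mu_1I(\bZ;M)+\sum_{j\ge2,\,t}(\mu_j-\mu_{j-1})I(\bZ;M^t|M^-_{j,t}).
\end{equation}
With $m=1$ and $U$ in place of $M$, the right side equals $\sum_i\mu_ir_i(N)$, by the same computation. We compare the two term by term.

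\emph{Step 3: the first terms.} Use (\ref{eq:maxent}) with $S=\Gamma_i^*$, then (\ref{eq:Gamma}) and $H\T(\Gamma^*)^{-1}H=N^{-1}-(\Psi+N)^{-1}$. This gives
\begin{equation}\label{eq:s3}
\tfrac2mI(\bX_i^n;M|\bZ)\ge\log\frac{|\Psi_i|}{|\Gamma_i|}\ge2I(X_i^n;U|Z)+\tr\big((N_i^{-1}-(\Psi_i+N_i)^{-1})\cEt_i\big).
\end{equation}

\emph{Step 4: the second term.} Write $Z=F\xi$, with $F$ of full column rank and $\xi\in G(0,I)$. Put $S=\cov(\xi|U)$ and $\E\{\xi|U\}=a_0U$. Then $S^{-1}=I+F\T(\Psi+N)^{-1}F$ and $a_0=SF\T(\Psi+N)^{-1}$. The matrix inversion lemma gives $a_0\T S^{-1}a_0=\cA_0$. By (\ref{eq:maxent}) and (\ref{eq:key}) with $\bw=a_0\Ub$,
\begin{equation}\label{eq:s4}
\tfrac2mI(\bZ;M)\ge2I(Z;U)+\tr(\cA_0\cE).
\end{equation}
If $Z=0$, both sides vanish.

\emph{Step 5: the causally conditioned terms.} Fix $(j,t)$ as in Definition~\ref{def:A}, and write $M^-=M^-_{j,t}$. Then
\[
I(\bZ;M^t|M^-)\ge h(\bze|M^-)-h(\bze|M^t).
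\]
The columns of $a$ of times after $t$ vanish, and $B^{-1}$ is causal. Hence $\bw=aB^{-1}\bY$ is a function of $M^t$. By (\ref{eq:maxent}), (\ref{eq:key}) and (\ref{eq:kal}),
\begin{equation}\label{eq:up}
\tfrac2mh(\bze|M^t)\le\log|2\pi e(I+\Sigma^{-1})^{-1}|-\tr\Big(a\T(I+\Sigma^{-1})a\,\big(\cE-[B^{-1}\bY-\Ub]\big)\Big).
\end{equation}

To bound $h(\bze|M^-)$ from below, we compute a score, that is, the gradient of a log density. Since $\Psi\succ0$, the conditional density of $\bZ$ given $M^-$ is smooth and positive. Differentiating under the Gaussian integral shows that its score is
\[
\mathbf s=-(Q-\Psi)^{-1}\bZ+\Psi^{-1}\E\{\bXi|M^-,\bZ\}.
\]
Put $v=(Q-\Psi)(c-b)\T\Sigma^{-1}$. Then $cv=\cov(\zeta,\zeta-bU)\Sigma^{-1}=I$. By integration by parts, the score of $\bze$ given $M^-$ is $\mathbf s_\zeta=\E\{v\T\mathbf s|\bze,M^-\}$.

Let $\mathcal I$ be the set of coordinates that precede those of $X_{j,t}$. The coordinates of $\Psi^{-1}\bXi$ outside $\mathcal I$ are independent of $\bXi_{\mathcal I}$, $\bZ$ and the seeds, which together determine $M^-$. So $\Psi^{-1}\E\{\bXi|M^-,\bZ\}$ vanishes outside $\mathcal I$. On the other hand, the columns in $\mathcal I$ of
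\[
(c-b)(Q-\Psi)-b(\Psi+N)=\cov(\zeta-bU,U)
\]
vanish. It follows that
\[
\Sigma\,\mathbf s_\zeta=-\E\{(c-b)\bZ-b\Ut\,|\,\bze,M^-\}.
\]
Now $\E\{\Ut|\bZ\}=0$ and $\Sigma=(c-b)(Q-\Psi)(c-b)\T+b(\Psi+N)b\T$. Jensen's inequality therefore gives $\Sigma[\mathbf s_\zeta]\Sigma\preceq\Sigma+b\cEt b\T$.

Stam's isoperimetric inequality \cite{dct} states that a random vector in $\mathbb R^\ell$ with entropy $h$ and Fisher information $\mathcal J$ satisfies $2h\ge\ell\log(2\pi e\ell/\mathcal J)$. In particular, $2h\ge\ell\log(2\pi e)+\ell-\mathcal J$. Apply this to $\Sigma^{-1/2}\bze$ for each value of $M^-$, and average:
\begin{equation}\label{eq:low}
\tfrac2mh(\bze|M^-)\ge\log|2\pi e\Sigma|-\tr(b\T\Sigma^{-1}b\,\cEt).
\end{equation}
By (\ref{eq:kal}), the constants in (\ref{eq:low}) and (\ref{eq:up}) differ by $2I(Z;U^t|U^-_{j,t})$.

\emph{Step 6: summation.} Combine (\ref{eq:s1})--(\ref{eq:low}), and eliminate $\cB$ by (\ref{eq:AB}):
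\begin{align}
\mathcal G\ge{}&\tr\big((\Omega N^{-1}-C\T\Omega C-\cA)\cEt\big)-\tr\big((B\T\Lambda B-\cA)\cE\big)\nonumber\\
&+\tr\big(\Lambda[\bY-B\Ub]\big)-\tr\big(\cA_1[B^{-1}\bY-\Ub]\big).\label{eq:master}
\end{align}
The last term is absent for equal weights. So far, neither (\ref{eq:stat}) nor (\ref{eq:dom}) has been used.

The second line of (\ref{eq:master}) is nonnegative, because $\cA_1\preceq\cA\preceq B\T\Lambda B$. Since $\cEt\in\cD$, equation (\ref{eq:stat}) turns the first line into
\[
\tr\big((B\T\Lambda B-\cA)(\cEt-\cE)\big).
\]
This is nonnegative by (\ref{eq:dom}) and Lemma~\ref{lem:struct}(c). The last assertion of the theorem follows from Lemma~\ref{lem:ach}.
\end{proof}

\begin{remark}
Equation (\ref{eq:stat}) is the stationarity condition for $2\sum_i\mu_ir_i(N)+n\sum_i\lambda_id_i(N)$ on $\cD$. Inequality (\ref{eq:dom}) makes a stationary test channel optimal against all codes, linear or not.
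\end{remark}

\section{Multivariate Gaussian and Gaussian Markov Processes with Individual MSE Distortion Criteria}

\begin{definition}\label{def:eps}
For an $np\times np$ matrix $F$ let
\[
\sn F\triangleq\max\Big\{\max_t\sum_s\|F_{ts}\|,\ \max_s\sum_t\|F_{ts}\|\Big\}.
\]
Let $L$ be a causal matrix with $LQL\T=I$, that is, an autoregressive representation of the tuple. Let $\delta$ be the diagonal matrix with $\delta_i=\Delta_i/p_i$ on the coordinates of encoder $i$. The \emph{relative distortion} is
\[
\varepsilon\triangleq\sn{L\delta^{1/2}}^2 .
\]
\end{definition}

The norm $\sn\cdot$ is submultiplicative, invariant under transposition, and at least the spectral norm. It is not increased by $\cT$ or $\cP$.

\begin{definition}\label{def:gm}
The tuple is \emph{Gaussian Markov} if $X_1=W_1$ and $X_{t+1}=A_tX_t+W_{t+1}$, where the $W_t\in G(0,Q_{W_t})$ are independent and $Q_{W_t}\succ0$.
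\end{definition}

For such a tuple the nonzero blocks of $L$ can be taken to be $L_{tt}=Q_{W_t}^{-1/2}$ and $L_{t+1,t}=-Q_{W_{t+1}}^{-1/2}A_t$. If $\|A_t\|\le\kappa$ and $Q_{W_t}\succeq qI$, then $\varepsilon\le(1+\kappa)^2\max_i\delta_i/q$.

\begin{theorem}[Characterization at small distortions]\label{thm:main}
Let $Q\succ0$ and $\varepsilon\le\mu_1/(50\mu_K)$. For a Gaussian Markov tuple, (\ref{eq:thr}) suffices. Then
\begin{equation}\label{eq:main}
R_\mu(\Delta)=R^{\rm fb}_\mu(\Delta)=\min\Big\{\sum_i\mu_ir_i(N):\ N\in\cD,\ N\succ0,\ d_i(N)\le\Delta_i\ \text{for all }i\Big\}.
\end{equation}
The minimum is attained by a solution of (\ref{eq:stat}) with $d_i(N)=\Delta_i$ for all $i$.
\end{theorem}

\begin{proof}
Replace $X$ by $\delta^{-1/2}X$, and divide the weights by $\mu_K$. We may then assume
\[
\Delta_i=p_i,\qquad\mu_K=1,\qquad\sn L^2=\varepsilon\le\mu_1/50 .
\]
In particular, $Q^{-1}=L\T L\preceq\varepsilon I$.

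\emph{Step 1: bounds on the filters, uniform in $n$.} Let $N\succeq0$ with $\sn N\le2$. The matrices $B$ and $C$ are defined for such $N$ and continuous in $N$. Put $F=LNL\T\succeq0$, so that $\sn F\le2\varepsilon$. The causal matrix $C^0=CL^{-1}$ satisfies $C^0(I+F)(C^0)\T=I$. If $F^{[t]}$ is the corner of $F$ of times up to $t$, then
\[
(C^0_{tt})\T C^0_{ts}=\big((I+F^{[t]})^{-1}\big)_{ts},\qquad s\le t .
\]
Taking $s=t$ shows that the singular values of $C^0_{tt}$ lie in $[(1+2\varepsilon)^{-1/2},1]$. Let $\bar F$ be the $n\times n$ matrix with entries $\|F_{ts}\|$. The Neumann series gives
\begin{equation}\label{eq:C0}
\|C^0_{ts}\|\le(1+2\varepsilon)^{1/2}\sum_{k\ge0}(\bar F^k)_{ts}.
\end{equation}
So $\sn{C^0}\le(1+2\varepsilon)^{1/2}/(1-2\varepsilon)$. Next, $U_t-(BU)_t=\E\{V_t|U^t\}$, and $CU$ is the normalized innovation process. Hence
\begin{equation}\label{eq:BC}
I-B=\cT(NC\T)\,C,\qquad\sn C^2\le1.13\,\varepsilon,\qquad\sn{I-B}\le2.26\,\varepsilon .
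\end{equation}

\emph{Step 2: a solution of (\ref{eq:stat}).} Consider the compact convex set of pairs $(N,\theta)$ with $N\in\cD$, $N\succeq0$, $\sn N\le2$ and $\theta\in[3/4,5/4]^K$. Map $(N,\theta)$ to $(N',\theta')$, where
\[
S=\Omega^{-1}\cP\big(B\T\Omega\Theta B+C\T\Omega C\big),\qquad N'=S^{-1},\qquad\theta_i'=\theta_i\,d_i(N')/p_i .
\]
The matrix $S\in\cD$ is symmetric, and by (\ref{eq:BC}),
\begin{equation}\label{eq:S}
\sn{S-\Theta}\le\mu_1^{-1}\Big(\tfrac54\big(4.52\,\varepsilon+(2.26\,\varepsilon)^2\big)+1.13\,\varepsilon\Big)\le7\varepsilon/\mu_1\le0.14 .
\end{equation}
Therefore $\sn{N'}\le1/0.61<2$ and $(\Theta+0.14I)^{-1}\preceq N'\preceq(\Theta-0.14I)^{-1}$.

The filtering error is at most the error of the estimate $U_t$. It is at least the smoothing error, whose covariance is $(Q^{-1}+S)^{-1}\succeq N'/(1+2\varepsilon)$. Thus
\begin{equation}\label{eq:d}
(1+2\varepsilon)^{-1}\tr N_i'\le n\,d_i(N')\le\tr N_i' .
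\end{equation}
It follows that $0.81\le\theta_i'\le1.23$. The map is continuous and sends the set into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, $N\succ0$, $d_i(N)=p_i$, and (\ref{eq:stat}) holds with $\Lambda=\Omega\Theta$.

\emph{Step 3: verification of (\ref{eq:dom}).} Choose $\Psi=I/(3\varepsilon)-N$. Then $\Psi\in\cD$, $0\prec\Psi\prec Q$, and $\widetilde C=\sqrt{3\varepsilon}\,I$. Since $Q+N\succeq I/\varepsilon$, for each $(j,t)$ we have
\[
I+\Sigma=\cov(cU|U^-_{j,t})\succeq3I,\qquad\text{and so}\qquad I+\Sigma^{-1}\preceq\tfrac32I .
\]
Use (\ref{eq:kal}), (\ref{eq:inn}) and the inequality $\|x-y\|^2\le\frac43\|x\|^2+4\|y\|^2$ to get
\[
a\T(I+\Sigma^{-1})a\preceq\tfrac32\big(\tfrac43c\T c+\tfrac43\hat c\T\hat c\big)=2c\T c+2\hat c\T\hat c .
\]
Summing gives $\cA_1\preceq2(1-\mu_1)(3\varepsilon+\varepsilon)I$. Also $\cA_0\preceq3\varepsilon I$. Hence $\cA\preceq8\varepsilon I\preceq0.16\,\mu_1I$. By (\ref{eq:BC}), $B$ is invertible and
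\[
B\T\Lambda B\succeq\tfrac34\mu_1(1-2.26\,\varepsilon)^2I\succeq0.68\,\mu_1I .
\]
So Theorem~\ref{thm:crit} applies to $N$. By Lemma~\ref{lem:ach}, no other matrix in (\ref{eq:main}) gives a smaller value.
\end{proof}

Next, we compare the sum rate with the joint NRDF of \cite{cs}.

\begin{theorem}[Value of cooperation]\label{thm:price}
Consider a Gaussian Markov tuple with $\varepsilon\le1/50$. Put
\[
J_t\triangleq Q_{W_t}^{-1}-A_t\T Q_{W_{t+1}}^{-1}A_t\quad(t<n),\qquad J_n\triangleq Q_{W_n}^{-1},
\]
and let $J_t^{ij}$ be the $p_i\times p_j$ blocks of $J_t$. Then, with an absolute constant in the remainder,
\begin{equation}\label{eq:price}
R_{\mathbf 1}(\Delta)-R_{X^n}(\Delta)=\frac12\sum_{t=1}^n\sum_{i<j}\frac{\Delta_i\Delta_j}{p_ip_j}\,\|J_t^{ij}\|_{\rm F}^2+O(np\,\varepsilon^3).
\end{equation}
\end{theorem}

\begin{proof}
Normalize as in the previous proof, with $\Omega=I$. Its fixed point $N^\bullet$ satisfies $R_{\mathbf 1}(\Delta)=r(N^\bullet)$. Steps 1 and 2 of that proof remain valid if $\cP$ is replaced by the identity map and the restriction $N\in\cD$ is dropped. Call the resulting fixed point $N^\circ$.

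We claim that $R_{X^n}(\Delta)=r(N^\circ)$. The reproduction $Y=BU$ gives ``$\le$''. Conversely, take any admissible $Y$, and put $m=1$, $M_t=Y_t$, $N=N^\circ$ and $\Psi=Q$, so that $\cEt=\cE$. The proof of (\ref{eq:key}) uses only causality, so (\ref{eq:s1}) holds and gives $\tr(B\T\Lambda B\cE)\ge0$. The bound (\ref{eq:s3}), applied to the whole vector, gives
\[
2I(X;Y)\ge2r(N^\circ)+\tr\big(((N^\circ)^{-1}-C\T C)\cE\big).
\]
Since $(N^\circ)^{-1}-C\T C=B\T\Lambda B$, the claim follows.

Now let $(N,\theta)$ be either fixed point, and let $\cP_*$ be $\cP$ or the identity map accordingly. Matrix remainders are measured in $\sn\cdot$. By (\ref{eq:S}), (\ref{eq:d}) and $d_i(N)=p_i$, we have $\Theta=I+O(\varepsilon)$ and $N=I+O(\varepsilon)$.

Consider the segment $N_\tau=I+\tau(N-I)$, $0\le\tau\le1$. By (\ref{eq:C0}), on this segment $C=(I+O(\varepsilon))L$ up to a block diagonal orthogonal factor on the left. That factor cancels in $C\T C$ and in $B$. Let $L_0$ be the block diagonal part of $L$. Then (\ref{eq:BC}) gives $I-B=L_0\T L+O(\varepsilon^2)$, and hence
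\begin{equation}\label{eq:J}
B\T B+C\T C=I-J+O(\varepsilon^2),\qquad J\triangleq L_0\T L_0-(L-L_0)\T(L-L_0).
\end{equation}
The matrix $J$ is block diagonal in time, with blocks $\sqrt{\delta_i\delta_j}\,J_t^{ij}$. The fixed point equation becomes
\begin{equation}\label{eq:N1}
N-I=(I-\Theta)+\cP_*(J)+O(\varepsilon^2).
\end{equation}
Moreover,
\[
np_i=n\,d_i(N)=\tr\big(N-\cT(NC\T)\cT(NC\T)\T\big)_i=\tr(N-L_0\T L_0)_i+O(np_i\varepsilon^2).
\]
Together with (\ref{eq:N1}), this shows that the two fixed points have the same $\theta_i$ up to $O(\varepsilon^2)$.

Put $\mathcal L(N)=2r(N)+n\sum_id_i(N)$. Since $B$ minimizes the total square error over causal matrices, the gradient of $\mathcal L$ is $C\T C-N^{-1}+B\T B$. By (\ref{eq:J}), at $N_\tau$ it equals $\tau(N-I)-J+O(\varepsilon^2)$. Integrate over $\tau$, and use (\ref{eq:N1}) and the orthogonality of $I-\Theta$ and $J-\cP_*(J)$:
\[
\mathcal L(N)=\mathcal L(I)-\tfrac12\|J\|_{\rm F}^2+\tfrac12\|I-\Theta\|_{\rm F}^2+\tfrac12\|J-\cP_*(J)\|_{\rm F}^2+O(np\,\varepsilon^3).
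\]
The two fixed points have equal distortions. Hence $r(N^\bullet)-r(N^\circ)=\frac14\|J-\cP(J)\|_{\rm F}^2+O(np\,\varepsilon^3)$, which is (\ref{eq:price}).
\end{proof}

The next theorem removes the restriction to small distortions for exchangeable tuples. Let $p_i=1$, and let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. Consider a stationary Gaussian Markov tuple with
\begin{equation}\label{eq:exch}
A=\alpha_+\Pi+\alpha_-(I-\Pi),\qquad Q_W=q_+\Pi+q_-(I-\Pi),\qquad|\alpha_\pm|<1,\quad q_\pm>0 .
\end{equation}
Put $\Phi_\pm(\omega)=q_\pm/|1-\alpha_\pm e^{\mathrm i\omega}|^2$ and $\sigma_\pm^2=\langle\Phi_\pm\rangle$, where $\langle\cdot\rangle$ is the mean over $\omega\in[-\pi,\pi]$. Each process has variance $\sigma^2=(\sigma_+^2+(K-1)\sigma_-^2)/K$. Each cross-spectrum equals $(\Phi_+-\Phi_-)/K$.

\begin{theorem}[Exchangeable tuples at all equal distortions]\label{thm:sym}
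Assume (\ref{eq:exch}), $\Phi_+\ge\Phi_-$, and $\Delta_i=D\in(0,\sigma^2)$ for all $i$. For $u>0$ and $\varrho\in[0,1]$, let $\nu(\omega)$ be the unique positive root of
\begin{equation}\label{eq:nu}
(\nu-u)\,x_++(K-1)(\varrho\nu-u)\,x_-=0,\qquad x_\pm\triangleq\frac{\Phi_\pm}{\Phi_\pm+\nu},
\end{equation}
which is a quadratic equation. Put $k_\pm\triangleq\exp\big(\langle\Phi_\pm\log x_\pm\rangle/\sigma_\pm^2\big)$.

(a) There is a pair $(u,\varrho)$ such that
\begin{equation}\label{eq:two}
k_-=\varrho\,k_+,\qquad\sigma_+^2(1-k_+)+(K-1)\sigma_-^2(1-k_-)=KD .
\end{equation}

(b) For any such pair,
\begin{equation}\label{eq:symrate}
\lim_{n\to\infty}\frac{R_{\mathbf 1}(\Delta)}n=\lim_{n\to\infty}\frac{R^{\rm fb}_{\mathbf 1}(\Delta)}n
=\frac12\Big\langle\log\Big(1+\frac{\Phi_+}\nu\Big)+(K-1)\log\Big(1+\frac{\Phi_-}\nu\Big)\Big\rangle .
\end{equation}
\end{theorem}

\begin{proof}
(a) The left side of (\ref{eq:nu}) has positive derivative in $\nu>0$. It is nonpositive at $\nu=u$. It is nonnegative at $\nu=Ku$, because $x_+\ge x_-$. So the root is unique and lies in $[u,Ku]$. It is even and real analytic in $\omega$, and continuous in $(u,\varrho,\omega)$.

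At $\varrho=0$ we have $\varrho k_+-k_-<0$. At $\varrho=1$ we have $\nu=u$, and we show that $k_+\ge k_-$. Drop the subscripts $\pm$. The function $\Phi/\langle\Phi\rangle$ is the Poisson kernel at $\alpha$. The substitution $e^{\mathrm i\omega}=(y+\alpha)/(1+\alpha y)$ turns it into the uniform density on $|y|=1$, and turns $\Phi$ into $q|1+\alpha y|^2/(1-\alpha^2)^2$. Hence
\[
\log k=\Big\langle\log\frac\phi{\phi+u}\Big\rangle,\qquad\phi(\omega)=(\max\Phi)\cos^2\tfrac\omega2+(\min\Phi)\sin^2\tfrac\omega2 .
\]
This increases with $\max\Phi$ and $\min\Phi$, so $k_+\ge k_-$.

Uniformly in $\varrho$, we have $k_\pm\to1$ as $u\to0$, and $k_\pm\to0$ as $u\to\infty$. The Poincar\'e--Miranda theorem, on a rectangle $[u_0,u_1]\times[0,1]$, gives a solution of (\ref{eq:two}).

(b) Let $T_n(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$. For smooth symbols, $T_n(f)T_n(g)-T_n(fg)$ has Frobenius norm $o(\sqrt n)$. So does $T_n(f)^{-1}-T_n(1/f)$ when $f>0$. Normalized traces and log-determinants converge to the corresponding means of the symbols \cite{gray}.

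Take $N_i=T_n(\nu)$ and $\Psi_i=T_n(\Phi_-)$ for all $i$, so that $0\prec\Psi\preceq Q$. An orthogonal change of basis of $\mathbb R^K$ splits $Q$, $N$, $\Psi$ and $B$ into one component of type $+$ and $K-1$ components of type $-$.

We first identify the filter of one component; formulas of this kind are classical \cite{snyders}. Let $\chi$ be the outer function with $|\chi|^2=x$ on the unit circle and $\chi(0)>0$. It has real coefficients, and $\chi(\alpha)^2=k$. Put $\beta(z)=\chi(\alpha)\chi(z)$, so that $|\beta|^2=kx$. With $y=1/z$,
\[
\beta(\Phi+\nu)-\Phi=\frac{q\,y}{(1-\alpha y)\chi(y)}\cdot\frac{\chi(\alpha)-\chi(y)}{y-\alpha},
\]
and this contains only negative powers of $z$. The exact filter satisfies $\cT(B(Q+N)-Q)=0$. Thus the causal matrix $F=T_n(\beta)-B$ satisfies $\|\cT(F(Q+N))\|_{\rm F}=o(\sqrt n)$. Since
\[
(\min\Phi)\|F\|_{\rm F}^2\le\tr\big(F(Q+N)F\T\big)=\tr\big(\cT(F(Q+N))F\T\big),
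\]
we get $\|F\|_{\rm F}=o(\sqrt n)$. The limiting distortion of the component is $\langle\Phi-|\beta|^2(\Phi+\nu)\rangle=(1-k)\langle\Phi\rangle$.

Therefore $d_i(N)\to D$, and $r(N)/n$ tends to the right side of (\ref{eq:symrate}). The same computation applies to the noise spectrum $(1-\eta)\nu$, $0<\eta<1$, whose limiting distortion is strictly below $D$. Lemma~\ref{lem:ach} and $\eta\downarrow0$ give the upper bound.

For the converse take $\lambda_i=1/(uk_+)$. The matrix $B\T\Lambda B-\cA_0$ differs by $o(n)$ in trace norm from the block Toeplitz matrix $P_n$ with symbol $\pi_+\Pi+\pi_-(I-\Pi)$, where
\[
\pi_+=\frac{x_+}u-\frac{x_+-x_-}\nu,\qquad\pi_-=\frac{\varrho\,x_-}u .
\]
Since $\nu\ge u$, we have $P_n\succeq0$. By (\ref{eq:nu}),
\[
\frac{\pi_++(K-1)\pi_-}K=\frac{x_-}\nu=\frac1\nu-\frac1{\Phi_-+\nu}.
\]
So $N^{-1}-C\T C-\cA_0=N^{-1}-(\Psi+N)^{-1}$ differs from $\cP(P_n)$ by $o(n)$ in trace norm.

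The spectral norms of $\cE$ and $\cEt$ are bounded uniformly over $n$ and over codes, because $[\E\{\bX|M\}]\preceq Q$ and $[\E\{\bXi|M,\bZ\}]\preceq\Psi$. Hence (\ref{eq:master}) and Lemma~\ref{lem:struct}(c) give
\[
\mathcal G\ge\tr\big(P_n(\cEt-\cE)\big)-o(n)\ge-o(n),
\]
uniformly over all codes with feedback. This is the lower bound.
\end{proof}

\begin{example}[Filters of finite order are not optimal]\label{ex:mem}
In Theorem~\ref{thm:sym}, let $\alpha_+=\alpha_-=\alpha\ne0$ and $q_+>q_-$. These are identical first-order processes driven by positively correlated noises. Then $x_+>x_-$, so $k_+>k_-$ and $\varrho<1$. Equation (\ref{eq:nu}) can be written as
\[
|1-\alpha e^{\mathrm i\omega}|^2=-\frac{(\nu-u)+(K-1)(\varrho\nu-u)}{\nu\,\big((\nu-u)/q_-+(K-1)(\varrho\nu-u)/q_+\big)} .
\]
The numerator and denominator have no common root, so the right side is a rational function of $\nu$ of degree two. The left side has degree one in $\cos\omega$. Degrees multiply under composition, so $\nu$ is not a rational function of $\cos\omega$.

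Now consider any test channel whose $i$th output is $X_i$ passed through a stable causal rational filter $h_i$, plus independent white Gaussian noise of unit variance. Suppose its limiting distortions are at most $D$. The converse above applies with $m=1$, with $M$ equal to these outputs, and with $\sum_iR_i$ replaced by $I(X;M)=I(Z;M)+\sum_iI(X_i^n;M|Z)$. The slack in the second inequality of (\ref{eq:s3}), divided by $n$, tends to
\[
\langle\gamma_i-1-\log\gamma_i\rangle,\qquad\gamma_i=\frac{1/\Phi_-+1/\nu}{1/\Phi_-+|h_i|^2}.
\]
This is positive, since $|h_i|^2$ is rational in $\cos\omega$. So every such test channel has a sum rate strictly above (\ref{eq:symrate}). With cooperation, by contrast, a memoryless observation is optimal \cite{tanaka,cs}.
\end{example}

\begin{example}[Correlated random walks]
Let $A_t=I$ and $Q_{W_t}=Q_W\succ0$, with arbitrary $p_i$. Then $J_t=0$ for $t<n$ in Theorem~\ref{thm:price}. In fact, cooperation saves no rate per unit time at any positive $\Delta$.

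To see this, let $\Sigma^*\succ0$ minimize the convex function $f(\Sigma)=\frac12\log(|\Sigma+Q_W|/|\Sigma|)$ subject to $\tr\Sigma^{ii}\le\Delta_i$. The Kuhn--Tucker condition reads
\[
(\Sigma^*)^{-1}-(\Sigma^*+Q_W)^{-1}=\diag(\lambda_iI_{p_i})\succ0 .
\]
This is the Riccati equation of the test channel $N=\Lambda^{-1}\in\cD$. By induction its filtering covariances are at most $\Sigma^*$, so Lemma~\ref{lem:ach} gives $R_{\mathbf 1}(\Delta)\le nf(\Sigma^*)$.

Conversely, let a causal reproduction have error matrices $\Sigma_t$. The bound $h(X^n|Y^n)\le h(X_n|Y_n)+\sum_{t<n}h(X_t|X_{t+1},Y_t)$ and the maximum entropy bound give
\[
I(X^n;Y^n)\ge\tfrac12\log(|Q_W|/|\Sigma_n|)+\sum_{t<n}f(\Sigma_t).
\]
The first term is at least $-O(\log n)$, since $\tr\Sigma_n=O(n)$. By Jensen's inequality, the sum is at least $nf(\Sigma^*)-o(n)$. So $R_{\mathbf 1}(\Delta)/n$ and $R_{X^n}(\Delta)/n$ both tend to $f(\Sigma^*)$.
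\end{example}

\begin{remark}
For $n=1$, Theorem~\ref{thm:main} is a version of the high-resolution theorem of \cite{wc}. For $\alpha_\pm=0$, Theorem~\ref{thm:sym} gives the symmetric sum rate of \cite{wtv}. For $K=2$, changing the sign of one process interchanges $\Phi_+$ and $\Phi_-$, so Theorem~\ref{thm:sym} also covers a nonpositive cross-spectrum.
\end{remark}

\section{Conclusions and Open Problems}
The NRDF without encoder cooperation has been characterized for all nonsingular Gaussian tuples and all positive weights, provided $\varepsilon\le\mu_1/(50\mu_K)$. The sum rate per unit time has been found at all equal distortions for exchangeable stationary scalar Markov tuples with nonnegative cross-spectra. In both cases Gaussian test channels are optimal, and feedback of past messages does not lower the rate.

The whole rate region at a fixed distortion is not determined here, because Theorem~\ref{thm:main} excludes weights with $\mu_1/\mu_K<50\varepsilon$. Large unequal distortions are also not settled, even for two scalar Markov processes. Finally, the converse holds for every block length, but achievability needs long blocks, so the optimal rates for $m=1$ remain open.

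\end{document}
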